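# Limits of reformulation in reducing Kitahara–Mizuno's bound for transportation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitahara and Mizuno's bound for the simplex algorithm depends on the ratio $\gamma/\delta$ of the largest to the smallest positive component of the basic feasible solutions. We ask whether this ratio can be made small by passing to another linear program whose feasible set projects onto the given one. For transportation problems with integer data and a fixed number of supply nodes, it can be made equal to one with polynomially many variables. This covers the instances with which Kuno, Sano and Tsuruda proved $\delta$ NP-hard to determine. In general the answer is negative. For every sufficiently large power $W$ of four, we construct a transportation problem with $(\log W)^{O(1)}$ nodes and integer supplies and demands at most $W$, for which every reformulation with $n$ variables and real coefficients satisfies $n\gamma/\delta\ge W/50$. The usual formulation attains this value up to a factor $(\log W)^{O(1)}$. The lower bound needs no complexity assumption, and it persists under a small perturbation that removes degeneracy.

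**Key words:** Linear programming, simplex algorithm, basic feasible solutions, extended formulations, transportation problem.

## 1 Introduction

Generalizing Ye's analysis of Markov decision problems [22], Kitahara and Mizuno [12] bounded the number of different basic feasible solutions that the simplex algorithm visits. Their bound is polynomial in the size of the constraint matrix and in $\gamma/\delta$, where $\gamma$ and $\delta$ are the largest and smallest positive components of all basic feasible solutions. Kuno, Sano and Tsuruda [14] examined how large it is in general. They proved that determining $\delta$ is NP-hard, and found that even a lower estimate of the bound far exceeds the iteration counts on Netlib instances.

These findings concern a linear program as it happens to be written. As we shall see, the hard instances of [14] can be rewritten with polynomially many additional variables so that $\gamma=\delta=1$. Can every linear program be rewritten with polynomial size and polynomial $\gamma/\delta$? If so, a suitable formulation would always make the bound of [12] polynomial. We show that this fails even for transportation problems. For the family we construct, no reformulation lowers the product of $\gamma/\delta$ and the number of variables by more than a factor polynomial in the input length, although this product is $2^{N^{\Omega(1)}}$ for $N$ nodes.

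Additional variables are known to help in other respects. They can make the diameter of the feasible set linear, and short paths easy to find [2, 11]. The lower bounds on extended formulations in [4, 20], based on Yannakakis' factorization theorem [21], concern size alone. They say nothing about a transportation problem, which is already small. The closest result we know is that of Fiorini and Pashkovich [5], who proved that the assignment polytope needs exponentially many arcs in any formulation by uncapacitated flows. Such formulations are a special class with $\gamma=\delta$, and the assignment polytope itself has $\gamma=\delta$. Our lower bound allows any constraint matrix and any ratio. We are not aware of an earlier bound of this kind.

Section 2 gives the definitions. Section 3 proves the positive result for a fixed number of supply nodes. Section 4 proves the lower bound, and credits the techniques where they are used. Section 5 draws consequences for nondegenerate problems, 2-level polytopes and the condition numbers of Frank–Wolfe methods.

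## 2 The bound and its dependence on the formulation

### THE BOUND OF KITAHARA–MIZUNO

Consider minimizing a linear function over a nonempty set

$$Q=\{\mathbf x\in\mathbb R^n\mid \mathbf{Ax}=\mathbf b,\ \mathbf x\ge \mathbf 0\},\tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$ and $\mathbf b\neq\mathbf 0$. Every positive component of a basic feasible solution lies in $[\delta,\gamma]$. The bound of [12] for Dantzig's rule is

$$U(m,n,\delta,\gamma)=n\left\lceil m\frac\gamma\delta\log\Big(m\frac\gamma\delta\Big)\right\rceil .$$

If $m\ge2$, then $U(m,n,\delta,\gamma)\ge n\gamma/\delta$. We therefore state our results in terms of $n\gamma/\delta$.

We use two standard facts. First, every point of $Q$ is a convex combination of basic feasible solutions plus a nonnegative recession direction. Second, by the duality theorem, an affine function that is nonnegative on $Q$ agrees on $Q$ with

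$$u_0+\sum_{j=1}^n u_jx_j\qquad\text{for some }u_0,u_1,\dots,u_n\ge0 .\tag{2}$$

### REFORMULATIONS

Let $P\subset\mathbb R^p$ be a polytope. A *reformulation* of $P$ is a system (1) together with an affine map $\pi:\mathbb R^n\to\mathbb R^p$ such that $\pi(Q)=P$. Any linear program over $P$ can then be solved over $Q$.

More generally, a *reformulation with error* $\tau$ only requires that each point of $\pi(Q)$ be within distance $\tau$ of $P$ in the maximum norm, and vice versa. In both cases the data may be real, and $Q$ may be degenerate or unbounded. The symbols $m,n,\delta,\gamma$ refer to the reformulation unless stated otherwise.

### TRANSPORTATION PROBLEMS

A transportation problem has supply nodes and demand nodes. Each node $v$ has a *margin* $w_v>0$, and the two sides have equal total margin. The arc set $E$ consists of all pairs of a supply node and a demand node, and we put $p=|E|$. The *transportation polytope* is

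$$P=\Big\{\mathbf f\in\mathbb R^E\ \Big|\ \sum_{e\ni v}f_e=w_v\ \text{ for every node }v,\ \ \mathbf f\ge\mathbf 0\Big\}.\tag{3}$$

If the margins are integers at most $W$, the vertices are integral. The usual formulation (3) then has $\gamma/\delta\le W$.

The NP-hardness proof in [14] uses the system

$$\alpha\sum_{j=1}^{\ell}a_jx_j=\alpha\beta+1,\qquad x_j+x_{\ell+j}=1\quad(j=1,\dots,\ell),\qquad \mathbf x\ge\mathbf 0,\tag{4}$$

where $\alpha$, the $a_j$ and $\beta=\frac12\sum_j a_j$ are positive integers. Multiplying $x_j$ and $x_{\ell+j}$ by $\alpha a_j$ turns (4) into a transportation problem with demands $\alpha a_j$ and two supplies, $\alpha\beta+1$ and $\alpha\beta-1$.

## 3 How to make γ equal to δ when supply nodes are few

We cut each demand into a few pieces whose sizes are powers of two, and hand the pieces out by dynamic programming. For two supply nodes, the cutting is a variant of the familiar binary splitting of bounded knapsack items.

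**Lemma 3.1** *Let $k\ge2$. Every integer $d\ge0$ can be cut into pieces whose sizes are powers of two, with at most $k$ pieces of each size, so that the following holds. Whenever $d=d_1+\dots+d_k$ with nonnegative integers $d_r$, the pieces can be divided into $k$ groups with sums $d_1,\dots,d_k$.*

*Proof.* We use induction on $d$. If $d\le k$, take $d$ unit pieces. Otherwise let $c\in\{k-1,k\}$ have the parity of $d$. Take $c$ unit pieces, together with the pieces for $(d-c)/2$ doubled in size.

Given $d_1,\dots,d_k$, the number of odd $d_r$ is at most $k$ and has the parity of $d$, so it is at most $c$. Give one unit piece to each group with odd $d_r$. An even number of unit pieces remains. Give them in pairs to groups that are not yet full, which is possible since $d>c$. The amounts still missing are even and sum to $d-c$, so the induction hypothesis applies to their halves. □

**Theorem 3.2** *A transportation polytope with $k\ge2$ supply nodes, $\ell$ demand nodes and integer margins less than $2^L$ has a reformulation with $\gamma=\delta=1$ and $n\le kL(2k\ell)^k$. For fixed $k$ it can be constructed in polynomial time.*

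*Proof.* Cut every demand as in Lemma 3.1. Let $q_1\le\dots\le q_h$ be the sizes of all pieces, so that $h\le k\ell L$. Let $\mathbf w\in\mathbb Z^k$ be the vector of supplies.

We define an acyclic network. For $0\le t<h$, it has a node $(t,\mathbf s)$ for each nonnegative $\mathbf s\in\mathbb Z^k$ with

$$s_1+\dots+s_k=q_1+\dots+q_t,\qquad s_r\equiv w_r \pmod{q_{t+1}}\quad(r=1,\dots,k).$$

It also has the node $(h,\mathbf w)$. An arc joins $(t-1,\mathbf s)$ to $(t,\mathbf s+q_t\mathbf e_r)$ whenever both are nodes. This arc represents giving piece $t$ to supply node $r$.

All pieces after the $t$th are multiples of $q_{t+1}$. Hence the paths from $(0,\mathbf 0)$ to $(h,\mathbf w)$ correspond exactly to the distributions of the pieces that meet all supplies. Since $q_1+\dots+q_t<2k\ell q_{t+1}$, each $s_r$ takes at most $2k\ell$ values for a given $t$. The network therefore has at most $kh(2k\ell)^{k-1}\le kL(2k\ell)^k$ arcs.

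Let $Q$ be the set of unit flows from $(0,\mathbf 0)$ to $(h,\mathbf w)$, with redundant equations removed. Its basic feasible solutions are the incidence vectors of paths, so $\gamma=\delta=1$. Let the component of $\pi(\mathbf x)$ for supply node $r$ and demand node $j$ be the sum, over all arcs giving a piece of $j$ to $r$, of the flow times the size of that piece. By Lemma 3.1, the images of the paths are exactly the integer points of $P$. As $P$ is integral, $\pi(Q)=P$. □

In particular, (4) has a polynomial-size reformulation whose bound is $n\lceil m\log m\rceil$. Both the small value of $\delta$ in [14] and the difficulty of computing it disappear after rewriting.

## 4 Transportation problems that resist every reformulation

When the number of supply nodes may grow, the situation is very different.

**Theorem 4.1** *Let $L$ be a sufficiently large even integer, and let $W=2^L$. There is a transportation polytope $P\subset\mathbb R^p$ with $O(L^{27})$ nodes and margins in $\{1,2,4,\dots,W\}$ such that every reformulation of $P$ with error at most $1/(4p)$ satisfies*

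$$n>W\qquad\text{or}\qquad m\frac\gamma\delta\ge\frac W{50}.$$

*In either case $n\gamma/\delta\ge W/50$.*

The proof has three steps. A reformulation with a small ratio gives a short nonnegative factorization of a certain matrix. Averaging the factorization gives a low-degree certificate that a packing problem always leaves something uncovered. Finally, a fractional packing that leaves only $2^{-L}$ uncovered shows that every such certificate is very weak.

### CONSTRUCTION OF THE PROBLEM

Put $D=3L$, $K=3D^2$ and $\kappa=128D$. Let $X$ be the union of disjoint index sets $X_0,\dots,X_L$ with

$$|X_0|=2K+1,\qquad |X_i|=3K\quad(0<i<L),\qquad |X_L|=K .$$

A *triple of type* $i$, for $1\le i\le L$, consists of two elements of $X_{i-1}$ and one element of $X_i$. Let $\mathcal C$ be the set of all triples, and put

$$M=128\,\kappa^6|\mathcal C|^2 .$$

For $s\in X$, a *slot* of $s$ is a pair $(C,a)$ with $s\in C\in\mathcal C$ and $a\in\{1,\dots,M\}$. For each $s\in X_i$, create a set $V_s$ of as many nodes as $s$ has slots, each with margin $2^i$. They are supply nodes if $i$ is even, and demand nodes otherwise. Since $|\mathcal C|=O(L^7)$, the number of nodes is $3M|\mathcal C|=O(L^{27})$.

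A *layout* $\sigma=(\sigma_s)_{s\in X}$ consists of a bijection $\sigma_s$ from the slots of $s$ to $V_s$ for every $s$. If $C$ has type $i$, the three nodes $\sigma_s(C,a)$, $s\in C$, are one node of margin $2^i$ and two nodes of margin $2^{i-1}$ on the opposite side. Send $2^{i-1}$ units along each of the two arcs joining them, and call this configuration a *star*. The stars partition the nodes. Hence the problem is balanced, and each layout defines a point $\mathbf f^\sigma$ of its polytope $P$.

A *selection* $y=(y_s)_{s\in X}$ picks one node $y_s\in V_s$ for every $s$. The net supply of the selected nodes is

$$\sum_{i=0}^L(-2)^i|X_i|=1+K\sum_{i=1}^L\big(2(-2)^{i-1}+(-2)^i\big)=1 .$$

Let $S_y$ be the set of arcs with exactly one selected end. It follows that

$$\sum_{e\in S_y}f_e\ge1\qquad\text{for all }\mathbf f\in P.\tag{5}$$

We study the matrix

$$H(\sigma,y)=|\{e\in S_y\mid f^\sigma_e>0\}| .$$

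Its entries are at most $2|X|$, because each node lies on at most two star arcs.

### FROM A REFORMULATION TO A FACTORIZATION

The next lemma is the only place where $\gamma$ and $\delta$ enter. It applies Yannakakis' argument [21] to inequalities that are obtained by truncating coefficients and are valid for $Q$. Shifted counting matrices such as $H-\varepsilon$ were studied by Hrubeš [10] in circuit complexity; see also [7], and [18] for recent bounds with inverse polynomial shifts. Here the shift has to be exponentially small.

**Lemma 4.2** *Given a reformulation of $P$ with error at most $\tau=1/(4p)$, put $R=m\gamma/\delta$ and $\varepsilon=1/(2R+2)$. Then the matrix with entries $H(\sigma,y)-\varepsilon$ is a sum of at most $n+p+1$ nonnegative matrices of rank one.*

*Proof.* For each arc $e$, the function $\pi_e(\mathbf x)+\tau$ is nonnegative on $Q$. Write it as $u_{e0}+\sum_ju_{ej}x_j$ according to (2), and define

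$$g_e(\mathbf x)=\min\{u_{e0},1\}+\sum_{j=1}^n\min\{u_{ej},1/\delta\}\,x_j .$$

At a basic feasible solution, either some truncation affects the value and $g_e(\mathbf x)\ge1$, or else $g_e(\mathbf x)=\pi_e(\mathbf x)+\tau$. By (5), we have $\sum_{e\in S_y}(\pi_e(\mathbf x)+\tau)\ge1$ on $Q$. Therefore $\sum_{e\in S_y}g_e(\mathbf x)\ge1$ at every basic feasible solution. Since the coefficients of $g_e$ are nonnegative, this inequality holds on all of $Q$. Using (2) again, we obtain numbers $v_j(y)\ge0$ with

$$\sum_{e\in S_y}g_e(\mathbf x)-1=v_0(y)+\sum_{j=1}^nv_j(y)x_j\qquad(\mathbf x\in Q).\tag{6}$$

For each layout choose $\mathbf x^\sigma\in Q$ with $\|\pi(\mathbf x^\sigma)-\mathbf f^\sigma\|_\infty\le\tau$. As $\pi(Q)$ is bounded, $\pi$ is constant along recession directions. We may thus take $\mathbf x^\sigma$ in the convex hull of the basic feasible solutions. Then $\sum_jx^\sigma_j\le m\gamma$, and so $g_e(\mathbf x^\sigma)\le R+1$. If $f^\sigma_e=0$, we also have $g_e(\mathbf x^\sigma)\le\pi_e(\mathbf x^\sigma)+\tau\le2\tau$. Writing $[\,\cdot\,]$ for an indicator, we conclude that

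$$r_e(\sigma)=(R+1)[f_e^\sigma>0]+2\tau-g_e(\mathbf x^\sigma)\ge0 .$$

Summing over $e\in S_y$ and substituting (6) gives

$$(R+1)H(\sigma,y)-\frac12=\sum_{e\in E}r_e(\sigma)[e\in S_y]+\sum_{j=1}^nx_j^\sigma v_j(y)+\Big(v_0(y)+\frac12-2\tau|S_y|\Big).$$

The last bracket is nonnegative because $|S_y|\le p$. Dividing by $R+1$ completes the proof. □

### FROM A FACTORIZATION TO PACKINGS

Let $X'\subset X$. A *packing* in $X'$ is a set $z$ of pairwise disjoint triples contained in $X'$. An element of $X'$ that lies in no triple of $z$ is *free*. We use the following functions of a packing.

- The *literals* are $z_C=[C\in z]$, with support $C$, and $z_s=[s\text{ is free}]$, with support $\{s\}$.
- A *term* is a product of literals with pairwise disjoint supports. Its *degree* is the number of factors.
- $\Gamma_t(X')$ is the cone of nonnegative combinations of terms of degree at most $t$. For $t<0$ it is $\{0\}$.

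For $J\subset X'$, a *$J$-term* is a term whose supports cover $J$ and each meet $J$. It records which elements of $J$ are free and which triples cover the others. A $J$-term has degree at most $|J|$, and on each packing exactly one $J$-term equals one. Any term $T$ of degree $t$ is a $J$-term for some $J$ of size $t$. Consequently,

$$1-T\in\Gamma_t(X').\tag{7}$$

Each packing $z$ in $X'$ defines a probability distribution $\mu_z$ on $(\sigma_s,y_s)_{s\in X'}$, through the following independent choices.

- Choose every $\sigma_s$ uniformly.
- For each $C\in z$, choose $a\in\{1,\dots,M\}$ uniformly, and put $y_s=\sigma_s(C,a)$ for all $s\in C$.
- For each free $s$, choose $y_s\in V_s$ uniformly.

Thus each triple of $z$ selects a whole star. Under $\mu_z$, each of $\sigma$ and $y$ on its own is uniformly distributed. Expectations and norms without a subscript refer to uniform distributions.

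We show that the average of a rank-one matrix under $\mu_z$ is very close to a function in $\Gamma_t$. The idea of approximating rectangles in this way, and of splitting them into well-spread parts, is due to Göös et al. [8] and to Kothari, Meka and Raghavendra [13]. Their theorems are stated for inner product gadgets, so we give a full proof for layouts and selections.

Call a nonnegative function $\varphi(\sigma)$ *flat* if $\mathbb E[\varphi\mid\sigma_J]\le\kappa^{|J|}\mathbb E\varphi$ holds everywhere for all $J\subset X'$, where $\sigma_J=(\sigma_s)_{s\in J}$. Flatness of a function $\psi(y)$ is defined in the same way.

**Lemma 4.3** *If $\varphi(\sigma)$ and $\psi(y)$ are flat with values in $[0,1]$, and $t\ge1$, then some $G\in\Gamma_t(X')$ satisfies $|\mathbb E_{\mu_z}[\varphi\psi]-G(z)|\le8^{-t}/7$ for every packing $z$ in $X'$.*

*Proof.* For a triple $C$, let $\Lambda_C$ map a function $\chi$ of $y_C$ to the following function of $\sigma_C$:

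$$(\Lambda_C\chi)(\sigma_C)=\frac1M\sum_{a=1}^M\chi\big((\sigma_s(C,a))_{s\in C}\big).$$

Let $\mathbb E_C$ map $\chi$ to the constant $\mathbb E\chi$. We have

$$\|\Lambda_C\chi\|_2^2=\frac1M\|\chi\|_2^2+\Big(1-\frac1M\Big)\mathbb E[\chi(y_C)\chi(y'_C)],$$

where $(y_C,y'_C)$ is uniform subject to $y_s\ne y'_s$ for all $s\in C$. The transition operator from $y_C$ to $y'_C$ is a tensor product of three symmetric operators. Each has eigenvalue $1$ on constants and eigenvalue $-1/(|V_s|-1)$ on their orthogonal complement. If $\mathbb E\chi=0$, then, since $|V_s|\ge M$, the last expectation is at most $\|\chi\|_2^2/(M-1)$. Hence $\Lambda_C-\mathbb E_C$ has operator norm at most $\lambda=\sqrt{2/M}$.

The conditional expectation of $\psi$ given $\sigma$ under $\mu_z$ is obtained by applying $\Lambda_C$ for each $C\in z$ and averaging over the free coordinates. Expanding $\Lambda_C=\mathbb E_C+(\Lambda_C-\mathbb E_C)$ gives

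$$\mathbb E_{\mu_z}[\varphi\psi]=\sum_{z'\subset z}c(z'),\qquad c(z')=\Big\langle\,\mathbb E[\varphi\mid\sigma_I],\ \Big(\bigotimes_{C\in z'}(\Lambda_C-\mathbb E_C)\Big)\mathbb E[\psi\mid y_I]\Big\rangle ,$$

where $I$ is the union of the triples in $z'$. The coefficient $c(z')$ does not depend on $z$, and $c(\emptyset)=\mathbb E\varphi\cdot\mathbb E\psi\le1$.

Flatness gives $\|\mathbb E[\varphi\mid\sigma_I]\|_2^2\le\kappa^{|I|}(\mathbb E\varphi)^2$, and likewise for $\psi$. Therefore $|c(z')|\le(\lambda\kappa^3)^{|z'|}c(\emptyset)$. The choice of $M$ makes $\lambda\kappa^3|\mathcal C|=1/8$, so

$$\sum_{|z'|=j}|c(z')|\le8^{-j}c(\emptyset)\qquad(j\ge1),$$

the sum being over all packings with $j$ triples.

Let $G(z)=\sum_{|z'|\le t}c(z')\prod_{C\in z'}z_C$. The omitted part is at most $8^{-t}/7$ in absolute value. In $G$, rewrite each summand $cT$ with $c<0$ as $|c|(1-T)-|c|$. The constant that remains is at least $\frac67c(\emptyset)\ge0$, and so $G\in\Gamma_t(X')$ by (7). □

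**Lemma 4.4** *Let $X'\subset X$, and let $t\le D$ be an integer. For any $\varphi(\sigma)$ and $\psi(y)$ with values in $[0,1]$, some $G\in\Gamma_t(X')$ satisfies $|\mathbb E_{\mu_z}[\varphi\psi]-G(z)|\le8^{-t}$ for every packing $z$ in $X'$.*

*Proof.* We use induction on $t$, for all $X'$ simultaneously. For $t\le0$, take $G=0$. Now let $t\ge1$.

*Step 1: a factor with fixed coordinates.* Suppose that $\varphi$ vanishes unless $\sigma_J=\omega$, where $J\neq\emptyset$, and let $\theta=\Pr[\sigma_J=\omega]$. We claim that error $\theta\,8^{|J|-t}$ is attainable.

Fix a $J$-term $T$, and let $I\supset J$ be the union of its supports. A packing $z$ with $T(z)=1$ consists of the triples of $T$ and a packing $z''$ in $X'\setminus I$. Moreover, $\mu_z$ is the product of $\mu_{z''}$ and a distribution $\mu_T$ of $(\sigma_I,y_I)$ that depends only on $T$.

For each value of $(\sigma_I,y_I)$ with $\sigma_J=\omega$, apply the induction hypothesis with $t-|J|$ to the restrictions of $\varphi$ and $\psi$. For all other values, the zero function is exact. Average these approximations over $\mu_T$. Since $\sigma_J$ is uniform under $\mu_T$, we obtain $G_T\in\Gamma_{t-|J|}(X'\setminus I)$ with error at most $\theta\,8^{|J|-t}$ on the packings with $T(z)=1$.

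On these packings, literals supported outside $I$ take the same values at $z$ and at $z''$. Hence $G=\sum_TT\,G_T\in\Gamma_t(X')$ proves the claim. The same argument works if $\psi$ vanishes unless $y_J$ has a given value, because $y_J$ is also uniform under $\mu_T$.

*Step 2: splitting the factors.* Put $\zeta=8^{-t}/2$ and $\varphi_0=\varphi$. As long as $\alpha_i=\mathbb E\varphi_i$ exceeds $\zeta$ and $\varphi_i$ is not flat, choose $J_i\ne\emptyset$ and $\omega_i$ with

$$\mathbb E[\varphi_i\mid\sigma_{J_i}=\omega_i]>\kappa^{|J_i|}\alpha_i .$$

Set $\varphi^{(i)}=\varphi_i\cdot[\sigma_{J_i}=\omega_i]$ and $\varphi_{i+1}=\varphi_i-\varphi^{(i)}$. The support shrinks at each step. The process therefore ends with a function $\varphi^*$ that is flat or has mean at most $\zeta$.

With $\theta_i=\Pr[\sigma_{J_i}=\omega_i]$, we have

$$\sum_i\theta_i\kappa^{|J_i|}\le\sum_i\frac{\alpha_i-\alpha_{i+1}}{\alpha_i}\le1+\ln\frac1\zeta\le4t .$$

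Here we bounded the last summand by $1$ and each of the others by $\ln(\alpha_i/\alpha_{i+1})$. Since $|J_i|\ge1$ and $\kappa\ge128t$, it follows that

$$\sum_i\theta_i8^{|J_i|}\le\frac8\kappa\cdot4t\le\frac14.\tag{8}$$

Split $\psi=\psi^*+\sum_i\psi^{(i)}$ in the same way.

*Step 3: adding the errors.* We have

$$\varphi\psi=\varphi^*\psi^*+\sum_i\varphi^{(i)}\psi+\sum_i\varphi^*\psi^{(i)} .$$

By Step 1 and (8), the average of each of the two sums can be approximated within $8^{-t}/4$. If $\varphi^*$ or $\psi^*$ has mean at most $\zeta$, zero approximates the average of the first product within $8^{-t}/2$. Otherwise both are flat, and Lemma 4.3 applies. The total error is at most $8^{-t}$. □

From now on $X'=X$, and we write $\Gamma_t=\Gamma_t(X)$. Let $\Phi(z)=\sum_{s\in X}z_s$ be the number of free elements.

We compute the average of $H$. Under $\mu_z$, the nodes selected for covered elements form whole stars, and so contribute nothing to $H$. For a free element $s$, let $d_s\le2$ be the expected number of star arcs at $y_s$. For two free elements $s,s'$, let $d_{ss'}$ be the probability that a star arc joins $y_s$ and $y_{s'}$. These numbers do not depend on $z$, and

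$$\mathbb E_{\mu_z}H=\sum_sd_sz_s-2\sum_{\{s,s'\}}d_{ss'}z_sz_{s'} .$$

Thus we have:

**Lemma 4.5** *The function $2\Phi(z)-\mathbb E_{\mu_z}H$ belongs to $\Gamma_2$.*

### A FRACTIONAL PACKING

Every packing has a free element, since $|X_0|$ is odd. We now show that functions in $\Gamma_D$ can certify only an exponentially small part of this fact. The device of evaluating averaged terms at fractional counts goes back to Grigoriev [9]. Exponential lower bounds on the coefficients of such low-degree certificates were proved for other principles by Göös et al. [6], and weighted pigeonhole principles were related to coefficient size by Bonacina and Bonet [3].

**Lemma 4.6** *Suppose that $\varepsilon\ge0$, $\eta\le1$ and $G\in\Gamma_D$ satisfy $|2\Phi(z)-\varepsilon-G(z)|\le\eta$ for all packings $z$. Then*

$$\varepsilon\le23\cdot2^{-L}+3\cdot4^D\eta .$$

*Proof.* Let $\Omega$ be the set of nonnegative integer vectors $\mathbf u\in\mathbb Z^L$ with $\sum_iu_i\le D$. For $\mathbf u\in\Omega$ there are packings with exactly $K-u_i$ triples of type $i$ for every $i$. They leave $h_i(\mathbf u)$ free elements in $X_i$, where

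$$h_0=1+2u_1,\qquad h_i=u_i+2u_{i+1}\quad(0<i<L),\qquad h_L=u_L .$$

Let $T$ be a term of degree at most $D$, with $k_i$ literals for triples of type $i$ and $l_i$ literals for free elements of $X_i$. Its average over these packings is

$$\widehat T(\mathbf u)=c_T\prod_{i=1}^L(K-u_i)_{k_i}\prod_{i=0}^L\big(h_i(\mathbf u)\big)_{l_i},\tag{9}$$

where $(v)_j=v(v-1)\cdots(v-j+1)$ and $c_T>0$ does not depend on $\mathbf u$. To see this, fix one such packing, permute each $X_i$ at random, and count the placements of the supports of $T$ that make all its literals true.

We regard (9) as a polynomial on $\mathbb R^L$, of degree at most $D$. Fix a representation of $G$ as a nonnegative combination of terms, and let $\widehat G$ be the same combination of the $\widehat T$. Then

$$F(\mathbf u)=2\sum_{i=0}^Lh_i(\mathbf u)-\varepsilon-\widehat G(\mathbf u)$$

has degree at most $D$, and $|F|\le\eta$ on $\Omega$.

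We evaluate $F$ at the point $\mathbf u^*$ with $u_i^*=(-1/2)^i$. Put $\xi=2^{-L}$. As $L$ is even,

$$h_i(\mathbf u^*)=0\quad(i<L),\qquad h_L(\mathbf u^*)=\xi .$$

Hence

$$\varepsilon=2\xi-F(\mathbf u^*)-\widehat G(\mathbf u^*).\tag{10}$$

*The value $F(\mathbf u^*)$.* Newton's interpolation formula gives

$$F(\mathbf u^*)=\sum_{\mathbf j\in\Omega}\Delta^{\mathbf j}F(\mathbf 0)\prod_{i=1}^L\binom{u_i^*}{j_i}.$$

The forward differences involve only values on $\Omega$. With $|\mathbf j|=\sum_ij_i$, they satisfy $|\Delta^{\mathbf j}F(\mathbf 0)|\le2^{|\mathbf j|}\eta\le4^D2^{-|\mathbf j|}\eta$. Also $|\binom vj|\le|v|$ whenever $|v|\le1$ and $j\ge1$. Therefore

$$|F(\mathbf u^*)|\le4^D\eta\prod_{i=1}^L(1+2^{-i})\le3\cdot4^D\eta .\tag{11}$$

*The value $\widehat G(\mathbf u^*)$.* We compare $\mathbf u^*$ with $\mathbf u^\circ=(0,\dots,0,D)\in\Omega$. We claim that every term of degree at most $D$ satisfies

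$$\widehat T(\mathbf u^*)\ge-\frac{3\xi}D\,\widehat T(\mathbf u^\circ).\tag{12}$$

Note that $\widehat T(\mathbf u^\circ)\ge0$, since it is an average of values of $T$. If $l_i>0$ for some $i<L$, then $\widehat T(\mathbf u^*)=0$. If all $l_i$ vanish, then $\widehat T(\mathbf u^*)>0$.

It remains to treat the case where only $l=l_L$ is positive. The first product in (9) has at most $D$ linear factors. Each is at least $K-2D\ge D^2$ at $\mathbf u^\circ$. At $\mathbf u^*$, each is positive and exceeds its value at $\mathbf u^\circ$ by at most $D$. So this product grows by a factor of at most $(1+1/D)^D<3$. For the second product, $l\le D$ gives

$$|(\xi)_l|\le\xi\,(l-1)!\le\frac\xi D\,(D)_l .$$

This proves (12).

Since $\sum_ih_i(\mathbf u^\circ)=3D+1$, we have $\widehat G(\mathbf u^\circ)\le2(3D+1)+\eta\le7D$. Summing (12) over the terms of $G$ yields $\widehat G(\mathbf u^*)\ge-21\xi$. Together with (10) and (11), this proves the lemma. □

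### PROOF OF THEOREM 4.1

Take a reformulation with error at most $1/(4p)$ and with $n\le W$. For large $L$ we have $n+p+1\le2W$. By Lemma 4.2, with $\varepsilon=1/(2R+2)$,

$$H(\sigma,y)-\varepsilon=\sum_{i=1}^r\rho_i\,\varphi_i(\sigma)\psi_i(y),\qquad r\le2W,$$

where we scale the nonnegative functions $\varphi_i$ and $\psi_i$ to have maximum one. Each $\rho_i$ is then the largest entry of its summand, so $0\le\rho_i\le2|X|$.

Average this identity under $\mu_z$. Apply Lemma 4.4 with $t=D$ to each summand, and add the function of Lemma 4.5. We obtain $G\in\Gamma_D$ with

$$|2\Phi(z)-\varepsilon-G(z)|\le\eta:=4|X|\,W\,8^{-D}\qquad\text{for all packings }z .$$

Since $D=3L$ and $|X|=O(L^3)$, we have $3\cdot4^D\eta=12|X|/W^2\le1/W$ for large $L$. Lemma 4.6 now gives $\varepsilon\le24/W$, that is, $R+1\ge W/48$. For large $L$ this implies $m\gamma/\delta=R\ge W/50$.

The last assertion of the theorem follows from $m\le n$ and $\gamma\ge\delta$. □

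## 5 Consequences

The usual formulation of the polytope in Theorem 4.1 has $U(m,n,\delta,\gamma)\le WL^{O(1)}$, while every reformulation with $m\ge2$ has $U(m,n,\delta,\gamma)\ge W/50$. The usual formulation is thus optimal up to a factor polynomial in $L$. In terms of the number $N$ of nodes, $W$ is $2^{\Omega(N^{1/27})}$. We have not tried to optimize this exponent.

The bound of [12] limits the number of iterations when the problem is nondegenerate, whereas our polytope is highly degenerate. The classical perturbation of Orden [16] shows that degeneracy is not the cause of the lower bound.

**Corollary 5.1** *For $L$ and $W$ as in Theorem 4.1, there is a nondegenerate transportation problem with $O(L^{27})$ nodes whose usual formulation has $\gamma/\delta\le WL^{O(1)}$, and every reformulation of which has $n\gamma/\delta\ge W/50$.*

*Proof.* Let $P$ have $k$ supply nodes, and put $\theta=1/(4pk)$. Raise every supply by $\theta$, and raise the demand of one node $v_0$ by $k\theta$. Call the new polytope $P'$. Adding $\theta$ to every arc at $v_0$ maps $P$ into $P'$.

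A basis is a spanning tree. Delete one of its arcs, and suppose that the part not containing $v_0$ has $j$ supply nodes. The basic value on this arc is, up to sign, an integer plus $j\theta$. If $j=0$, the part is a single demand node and the value is its demand. If $j\ge1$, the value is at distance at least $\theta$ from every integer. Hence $P'$ is nondegenerate, and its usual formulation has $\delta\ge\theta$ and $\gamma\le W+1$.

Dropping the summands $j\theta$ from a basic feasible solution of $P'$ changes each component by at most $1/(4p)$. The result is integral, hence nonnegative, and it lies in $P$. So every reformulation of $P'$ is a reformulation of $P$ with error at most $1/(4p)$, and Theorem 4.1 applies. □

The theorem can also be read without reference to the standard form. A polytope is *2-level* if, for each facet, all vertices off that facet are equally far from its hyperplane. The *vertex-facet distance* $\mathrm{vf}(Q)$ is the least distance from the hyperplane of a facet to a vertex off that facet. Its ratio to the Euclidean diameter controls linear convergence bounds for Frank–Wolfe methods [1], as does the corresponding ratio for the pyramidal width [15].

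**Corollary 5.2** *Let $P$ be as in Theorem 4.1, and suppose that $P$ is an affine image of a polytope $Q$ with $n$ facets. Then*

$$n\cdot\frac{\mathrm{diam}(Q)}{\mathrm{vf}(Q)}\ge\frac W{50},$$

*and the same holds with the pyramidal width in place of $\mathrm{vf}(Q)$. If $Q$ is 2-level, then $n\ge W/50$.*

*Proof.* Use as variables the $n$ distances to the facet hyperplanes, measured in the affine hull of $Q$. This puts $Q$ in the form (1), with $\delta=\mathrm{vf}(Q)$ and $\gamma\le\mathrm{diam}(Q)$. The pyramidal width of the vertex set of a polytope is at most its vertex-facet distance [19, Proposition 2.22]. If $Q$ is 2-level, rescaling the variables gives $\gamma=\delta=1$. □

For example, $P$ is not a projection of any assignment polytope, unit-capacity flow polytope or stable set polytope of a perfect graph with fewer than $W/50$ facets.

These results concern the bound, and they give no lower bound on the number of pivots actually performed. Transportation problems can be solved by a strongly polynomial network simplex algorithm [17]. Theorem 4.1 shows that such a guarantee cannot come from applying the bound of [12] to a single reformulation chosen independently of the objective function. It remains open whether the size in Theorem 3.2 can be reduced to a function of $k$ times a fixed polynomial in $\ell$ and $L$.
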